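# Sharp Sample-Size Exponents for Sieve Estimation of Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sieve M-estimator of Tabri (2025) estimates the entropic optimal transport value between known, compactly supported marginals from $N$ draws from the Gibbs reference measure. Its error bound is exponential in the regularization parameter $\gamma$, and Tabri asks whether this dependence can be removed for the quadratic cost. I show that it cannot, and I find the exact exponents. Let $\gamma\to\infty$ with $\log N\sim t\gamma$, and let the cost have minimum zero. For every continuous cost, the threshold in $t$ for consistent estimation is the largest cost that an optimal plan is forced to pay. The threshold for shrinking confidence intervals is the least maximum of an optimal Kantorovich potential, which can be larger by any factor. For smooth costs with a unique potential and a positive transport value, I obtain the error exponent for every $t$ and show that it is locally minimax. The upper bounds require a sufficiently large, subexponential bound on the dual variable. The lower bounds cover all procedures that learn the cost only from the sample. In Tabri's quadratic example the two thresholds are $1/2$ and $1$, and a smoothed version of the estimator has a non-Gaussian stable limit for $1/2<t<8/9$.

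## 1 Introduction

Optimal transport compares two distributions through the cheapest way of coupling them (Villani, 2009). Let $P_X$ and $P_Y$ be probability measures with supports $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$, and let $\Pi$ be the set of their couplings. Put $\Omega=\mathcal X\times\mathcal Y$, $\mu=P_X\otimes P_Y$ and $d=\max\{d_x,d_y\}$, and write $Qf$ for $\int f\,dQ$. For a cost $c$, the transport value and the entropic optimal transport (EOT) value (Cuturi, 2013) are

$$
W=W(c)=\min_{P\in\Pi}Pc,\qquad V_\gamma=\min_{P\in\Pi}\{Pc+\gamma^{-1}H(P\mid\mu)\},\tag{1.1}
$$

where $H$ is relative entropy. Since $V_\gamma$ approaches $W$ as $\gamma\to\infty$, the way in which statistical error grows with $\gamma$ is of central interest.

This growth is well understood when the data are samples from the two marginals. The bound of Genevay et al. (2019) is exponential in $\gamma$. Mena and Niles-Weed (2019) made it polynomial for the quadratic cost, and Groppe and Hundrieser (2024) sharpened the polynomial. Leung, Okada and Wong (2026) show that, for this cost on $[0,1]^d$ with $d>4$ and $\gamma\ge1$, the minimax rate is $\min\{N^{-2/d},\gamma^{d/4-1}N^{-1/2}\}$ up to logarithms.

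Tabri (2025) proposes a different design, in which the marginals are known and the sample comes from a Gibbs measure. I work under his assumption.

**Assumption 1.** *The supports $\mathcal X$ and $\mathcal Y$ are compact, and $c$ is continuous.*

Let $a_\gamma=\mu e^{-\gamma c}$ and $dR_\gamma=a_\gamma^{-1}e^{-\gamma c}d\mu$. The EOT problem is an information projection of $R_\gamma$:

$$
S(Q):=\inf_{P\in\Pi}H(P\mid Q),\qquad S_\gamma:=S(R_\gamma),\qquad V_\gamma=\gamma^{-1}(S_\gamma-\log a_\gamma).\tag{1.2}
$$

Tabri writes the marginal constraints as moment inequalities and solves the dual problem with $R_\gamma$ replaced by the empirical measure of $N$ independent draws. For a sieve with $n$ elements and accuracy $\epsilon$, his Theorem 1 states the error bound

$$
2\kappa\|c\|_\infty\, e^{2\gamma\kappa\|c\|_\infty}\max\Big\{\sqrt{2\log n/N},\ \epsilon\Big\}\tag{1.3}
$$

for the EOT value, where $\kappa\ge1$ depends on the marginals. In his Section 4.3.1 he suggests, and leaves open, that the exponential factor may be removable for the quadratic cost, as it was in Mena and Niles-Weed (2019).

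This paper determines how far the dependence on $\gamma$ in (1.3) can be improved. The argument has three steps:

(a) compare the sieve estimator with an importance sampler that knows the optimal coupling;

(b) turn the error of that sampler into a perturbation of the cost that the sample cannot detect;

(c) evaluate the resulting bounds through the unregularized transport problem.

### 1.1 Summary of Contributions

The paper makes three contributions. Each upper bound assumes that the bound placed on the dual variable, which I call the budget, is large enough. The asymptotic results also assume that the budget is subexponential in $\gamma$.

1. For all $N\ge2$ and $\gamma>0$, I bound the error of the sieve estimator from both sides by one functional of the importance weights. The same functional gives a lower bound for every estimator based on the sample. In the worst case over costs with values in $[0,M]$, the factor $e^{2\gamma M}$ can be lowered to $e^{\gamma M/2}$, and the exponent $1/2$ is optimal.

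2. For every continuous cost, I find the range of transport values that a sample of size $e^{t\gamma}$ cannot tell apart. At continuity points in $t$, the sieve estimator converges to the upper end of this range. The two ends reach the true value at two thresholds, one for estimation and one for confidence intervals.

3. For smooth costs with a unique Kantorovich potential and $W>\min c$, I find the exact exponents of the local minimax error and, above the second threshold, of the shortest valid interval. If the marginals also have densities bounded below on boxes and the error exponent is positive, a smoothed sieve is optimal up to a constant factor.

For Tabri's own quadratic example, with his own budget, the estimator is inconsistent below $e^{\gamma/2}$ draws and consistent above. His question therefore has a negative answer.

### 1.2 Organization of the paper

Section 2 defines the estimator and relates it to importance weights. Section 3 states the main results. Section 4 compares them with earlier work and solves the quadratic example. Proofs and technical lemmas are in the Appendix.

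## 2 Moment Inequality Dual and Importance Weights

Under Assumption 1, the optimal coupling $P_\gamma$ in the EOT problem has $\mu$-density $e^{\gamma(u_\gamma-c)}$. Here $u_\gamma(x,y)=\varphi_\gamma(x)+\psi_\gamma(y)$ is continuous, $\mu u_\gamma=V_\gamma$, and

$$
e^{-\gamma\varphi_\gamma(x)}=\int e^{\gamma(\psi_\gamma(y)-c(x,y))}\,dP_Y(y)\tag{2.1}
$$

for all $x$, with the symmetric equation for $\psi_\gamma$ (Nutz, 2022, Section 4). The dual optimizer $z_\gamma=\gamma(u_\gamma-V_\gamma)$ integrates to zero under every coupling, and

$$
p_\gamma:=\frac{dP_\gamma}{dR_\gamma}=a_\gamma e^{\gamma u_\gamma}=e^{S_\gamma+z_\gamma}.
$$

Let $\mathcal V$ consist of the moment functions $\pm(F_X(x')-1[x\preceq x'])$ and $\pm(F_Y(y')-1[y\preceq y'])$. Here $F_X$ and $F_Y$ are the marginal distribution functions, $\preceq$ is the coordinatewise order, and the corners $x'$ and $y'$ range over $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$. The largest violation of the moment inequalities by a probability measure $P$ is $\Delta(P)=\sup_{v\in\mathcal V}Pv$.

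Let $\|z\|_{\mathcal V}$ be the infimum of the masses of positive measures $\xi$ with $z=\int v\,d\xi(v)$ on $\Omega$. Then $\|z\|_\infty\le\|z\|_{\mathcal V}$ and $|Pz|\le\|z\|_{\mathcal V}\Delta(P)$. Put $\alpha_\gamma=\|z_\gamma\|_{\mathcal V}\in[0,\infty]$.

Let $\hat R$ be the empirical measure of independent draws $\omega_1,\dots,\omega_N$ from $R_\gamma$. For a budget $A>0$, define

$$
S_A(Q)=\sup_{\|z\|_{\mathcal V}\le A}\big(-\log Qe^{z}\big),\qquad \hat S=S_A(\hat R).\tag{2.2}
$$

With $A=\gamma\kappa\|c\|_\infty$, the statistic $\hat S$ is Tabri's $-\log\hat\vartheta$ for an arbitrarily fine sieve. The corresponding estimate of $V_\gamma$ has error $(\hat S-S_\gamma)/\gamma$.

**Remark 2.1 (Finite sieves).** The minimax theorem gives $\hat S=\min_P\{H(P\mid\hat R)+A\Delta(P)\}$, and the same formula holds for any finite symmetric subset of $\mathcal V$. If the coordinates have continuous distributions, a quantile grid with $O(\epsilon^{-d})$ corners changes $\Delta$ by at most $\epsilon$, and hence changes $\hat S$ by at most $A\epsilon$. For $\epsilon=1/N$ this does not affect any asymptotic statement about $\hat S$ below.

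**Remark 2.2 (The budget).** I leave $A$ free because the bound $\alpha_\gamma\le\gamma\kappa\|c\|_\infty$ in Tabri's Proposition 2.2 does not hold in general. Take uniform marginals on $[0,1]$ and $c(x,y)=\sin^2(\pi kx)$ with $k$ a positive integer, so that $\kappa\|c\|_\infty=1$. Then $z_\gamma=\gamma(c-1/2)$ has variation $2k\gamma$ in $x$, which forces $\alpha_\gamma\ge2k\gamma$. No result of Tabri (2025) is used in the proofs below.

The first proposition describes how the dual value responds to a change of reference measure. A box means a product of intervals of any type.

**Proposition 2.1.** *Let Assumption 1 hold, let $Q$ be a probability measure on $\Omega$, and let $G(Q)=\sup_B|(Q-R_\gamma)(p_\gamma1_B)|$, where $B$ ranges over boxes.*

1. *$S(Q)\ge S_\gamma-\log Qp_\gamma$. In particular, if $dQ\propto(1-k)\,dR_\gamma$ with $0\le k<1$ and $P_\gamma k\ge R_\gamma k$, then $S(Q)-S_\gamma\ge P_\gamma k-R_\gamma k$.*
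2. *$S_A(Q)\le H(P\mid Q)+A\Delta(P)$ for every probability measure $P$ on $\Omega$.*
3. *If $\alpha_\gamma\le A$, then $S_A(Q)\ge S_\gamma-\log Qp_\gamma$ and $|S_A(Q)-S_\gamma|\le(2+8A)G(Q)$.*

*Proof.* See Appendix A.1.

The size of $G(\hat R)$ is governed by the expected Euclidean norm of the importance weights,

$$
\rho_N=\frac1N\,\mathbb E\Big(\sum_{j=1}^Np_\gamma(\omega_j)^2\Big)^{1/2}.
$$

This quantity can be exponentially smaller than the usual bound $(R_\gamma p_\gamma^2/N)^{1/2}$. The next result estimates it.

**Proposition 2.2.** *Let Assumption 1 hold and $N\ge2$.*

1. *For every measurable $h:\Omega\to[0,1]$,*
$$
\frac{P_\gamma h}{\sqrt{1+NR_\gamma h^2}}\le\rho_N\le P_\gamma h+\sqrt{R_\gamma\big(p_\gamma^2(1-h)^2\big)/N}.
$$
2. *Let $h_*=p_\gamma/(p_\gamma+\tau)$, with $\tau>0$ chosen so that $R_\gamma h_*^2=1/N$. Then $\rho_N\le2P_\gamma h_*$.*
3. *If $0\le c\le M$, then $\rho_N\le e^{\gamma M/2}/\sqrt N$.*

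*Proof.* See Appendix A.2.

## 3 Sieve M-Estimation and Its Limits

In the lower bounds, an estimator or confidence interval is any function of the sample. It may depend on $P_X$, $P_Y$, $\gamma$, $N$ and the class of costs under consideration, but it cannot evaluate the true cost. Adding a constant to a cost changes neither $R_\gamma$ nor $S_\gamma$, so competing costs can be shifted to have the same $a_\gamma$. After division by $\gamma$, the lower bounds therefore apply to $V_\gamma$ even when $a_\gamma$ is known.

**Theorem 1.** *Let Assumption 1 hold, $\gamma>0$ and $N\ge2$.*

1. *If $\alpha_\gamma\le A$, then for a universal constant $C$,*
$$
\tfrac16\big(\rho_N-N^{-1/2}\big)\le\mathbb E|\hat S-S_\gamma|\le C\sqrt d\,(1+A)\rho_N .
$$
2. *There is a continuous cost $c'$ with $0\le c'-c\le1/\gamma$ such that every estimator of $S_\gamma$, under $c$ or under $c'$, errs by at least $\frac1{16}(\rho_N-2N^{-1/2})$ with probability at least $2/5$. Here $\rho_N$ is computed under $c$.*

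*Proof.* See Appendix A.3.

**Corollary 3.1.** *Consider the continuous costs with $0\le c\le M$ and $\alpha_\gamma\le\gamma M$, on compact supports. With $A=\gamma M$, each of them satisfies*
$$
\mathbb E|\hat S-S_\gamma|\le C\sqrt d\,(1+\gamma M)\,e^{\gamma M/2}/\sqrt N .
$$
*If both marginals are uniform on $[0,1]$ and $\min\{N,e^{\gamma M}\}\ge576$, then every estimator has expected error at least $\frac1{480}\min\{1,e^{\gamma M/2}/\sqrt N\}$ at one of these costs.*

*Proof.* See Appendix A.3.

I now turn from the worst case to individual costs. Normalize $\min_\Omega c=0$ and consider the regime

$$
\gamma\to\infty,\qquad\gamma^{-1}\log N\to t\in(0,\infty),\qquad1\le A=e^{o(\gamma)}.\tag{3.1}
$$

Then $S_\gamma/\gamma\to W$ by Lemma B.1. An *optimal potential* is a continuous function $u(x,y)=\varphi(x)+\psi(y)$ with $u\le c$ on $\Omega$ and $\mu u=W$. One exists by Kantorovich duality, and it equals $c$ on the support of every optimal plan. Define

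$$
t_{\rm est}=\inf_{\pi\text{ optimal plan}}\ \max_{\operatorname{supp}\pi}c,\qquad t_{\rm ci}=\inf_{u\text{ optimal potential}}\ \max_\Omega u,
$$

so that $W\le t_{\rm est}\le t_{\rm ci}$. These thresholds correspond to two modified transport problems:

$$
W^-(t)=W(\min\{c,t\}),\qquad W^+(t)=\min\{Pc:\ P\in\Pi,\ P(c\le t)=1\},
$$

with $\min\emptyset=\infty$. Always $W^-(t)\le W\le W^+(t)$. The upper inequality is strict for $t<t_{\rm est}$ and is an equality for $t>t_{\rm est}$. By duality, $W^-(t)=W$ exactly when some optimal potential is at most $t$. So the lower inequality is strict for $t<t_{\rm ci}$ and is an equality for $t>t_{\rm ci}$. Write $W^+(t-)=\inf_{s<t}W^+(s)$.

To construct an interval, let $\eta^2=20d\log(8N)/N$. Let $L$ and $U$ be the infimum and supremum of $S_A(Q)$ over the probability measures $Q$ on $\Omega$ such that

$$
\Big|\sqrt{Q(B)}-\sqrt{\hat R(B)}\Big|\le\eta\quad\text{for every box }B.\tag{3.2}
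$$

The measure $R_\gamma$ satisfies (3.2) with probability at least $1-1/N$ (Appendix A.4). With this probability $[L,U]$ covers $S_A(R_\gamma)$, which equals $S_\gamma$ when $\alpha_\gamma\le A$.

Say that $Z_\gamma$ *accumulates in* $[a,b]$ if $\mathbb P(Z_\gamma<a')\to0$ for all $a'<a$ and $\mathbb P(Z_\gamma>b')\to0$ for all $b'>b$.

**Theorem 2.** *Let Assumption 1 and (3.1) hold, with $\min_\Omega c=0$.*

1. *If $A/\gamma\to\infty$, then $\hat S/\gamma$ accumulates in $[W^+(t),W^+(t-)]$. In particular it is consistent for $t>t_{\rm est}$. If $t<t_{\rm est}$, and either $A/\gamma\to\infty$ or $\liminf(A-\alpha_\gamma)/\gamma>0$, then $\mathbb P(\hat S-S_\gamma>\epsilon\gamma)\to1$ for some $\epsilon>0$.*
2. *For every $w\in(W^-(t),W^+(t))$ there is a smooth, strictly increasing function $\chi$, independent of $\gamma$, with $\chi(0)=0$ and $W(\chi\circ c)=w$, such that the total variation distance between the laws of the sample under $c$ and under $\chi\circ c$ tends to zero.*
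3. *If $A/\gamma\to\infty$, then $S_A(R_\gamma)/\gamma\to W$, and both $L/\gamma$ and $U/\gamma$ accumulate in $[W^-(t),W^+(t-)]$.*

*Proof.* See Appendix A.4.

By Part 2, an interval for $S_\gamma/\gamma$ with asymptotic coverage above $1/2$ at every fixed continuous cost cannot shrink under $c$ when $t<t_{\rm ci}$. By Part 3, for any $\epsilon>0$ the interval $[L/\gamma-\epsilon,U/\gamma+\epsilon]$ has asymptotic coverage one at every continuous cost, and its length tends to $2\epsilon$ when $t>t_{\rm ci}$.

To obtain rates above these thresholds I add a regularity condition.

**Assumption 2.** *The cost is the restriction of a $C^{d+1}$ function on a compact box $K\supset\Omega$ with nonempty interior. It has a unique optimal potential $u$, and $W>\min_\Omega c=0$.*

Put $t_{\rm var}=\max_\Omega(2u-c)$, which lies in $[t_{\rm est},t_{\rm ci}]$, and define

$$
\lambda(t)=\min_\Omega\Big\{c-u+\tfrac12(t-c)_+\Big\},\qquad\lambda_{\rm ci}(t)=\min\Big\{t-t_{\rm ci},\ \tfrac12(t-t_{\rm var})\Big\}.\tag{3.3}
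$$

Let $\mathcal N_\gamma$ be the set of costs $c+h/\gamma$, where $h\in C^{d+1}(K)$ has partial derivatives of order $j$ bounded by $\gamma^j$ for $0\le j\le d+1$. All these costs lie within $1/\gamma$ of $c$.

The smoothed sieve estimator $\tilde S$ is defined as in (2.2), with the supremum taken over a different set $\mathcal Z$. This set consists of the functions $f(x)+g(y)$ with $P_Xf=P_Yg=0$ for which $f$, $g$ and their partial derivatives up to order $d+1$ are continuous and bounded by $A$.

**Theorem 3.** *Let Assumptions 1 and 2 and (3.1) hold.*

1. *If $\alpha_\gamma\le A$ for all large $\gamma$, then*
$$
\mathbb E|\hat S-S_\gamma|=e^{-\gamma(\lambda(t)+o(1))}.
$$
*The minimax expected error over $\mathcal N_\gamma$ has the same exponent. If $A/\gamma^d\to\infty$, then $\hat S$ attains this exponent uniformly over $\mathcal N_\gamma$.*

2. *Let $t>t_{\rm ci}$ and $A/\gamma^d\to\infty$. With probability at least $1-1/N$,*
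$$
U-L\le e^{-\gamma(\lambda_{\rm ci}(t)-o(1))}.
$$
*Conversely, suppose an interval covers $S_\gamma$ with probability at least $0.9$ at every continuous cost with $\alpha_\gamma\le A$. Then for each $\epsilon>0$ and all large $\gamma$, its length under $c$ is at least $e^{-\gamma(\lambda_{\rm ci}(t)+\epsilon)}$ with probability at least $0.6$.*

3. *Suppose that $\Omega=K$, that the marginals have densities bounded away from zero, that $\lambda(t)>0$, and that $A/\gamma^{d+1}\to\infty$. There is $\delta>0$ such that, along every sequence of costs in $\mathcal N_\gamma$,*
$$
\tilde S-S_\gamma=1-\hat Rp_\gamma+O_{\mathbb P}(e^{-\delta\gamma}\rho_N)=O_{\mathbb P}(\rho_N),
$$
*with all quantities computed under those costs. No estimator has error $o_{\mathbb P}(\rho_N)$ along every such sequence.*

*Proof.* See Appendix A.5.

## 4 Discussion

### 4.1 Other Approaches

The polynomial rates quoted in the Introduction use samples from the marginals together with evaluations of $c$. Theorem 2 shows that draws from $R_\gamma$ are exponentially less informative when $W>0$, whatever is done with them. The reason is that they almost never visit the region $\{c>t+\epsilon\}$. The result also bears on Schrödinger problems whose reference law can only be simulated. Belomestny and Schoenmakers (2025) estimate potentials in such a setting, with the reference process held fixed.

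The closest earlier results concern importance sampling with known weights. Chatterjee and Diaconis (2018) bound the required sample size through the distribution of the log weights. When the log weights concentrate, the answer is the exponential of the relative entropy, which here would give the exponent $W$. The second-moment bounds of Agapiou et al. (2017) correspond to $t_{\rm var}$. Ben Arous, Bogachev and Molchanov (2005) found transitions between failure of the law of large numbers, stable limits and normal limits for sums of random exponentials. Corollary 4.1 below has the same pattern. In the present problem the weights are unknown, the target is nonlinear, and the lower bounds cover all estimators.

Several ingredients are borrowed. Lemma B.1 is the compact case of the convergence of potentials in Nutz and Wiesel (2022), and $c-u$ is the large deviations rate function of Bernton, Ghosal and Nutz (2022). The derivative bounds in Lemma B.2 follow Genevay et al. (2019). Part 2 of Theorem 1 is a two-point argument similar in spirit to the instance-wise bounds for mean estimation of Dang et al. (2023). The obstruction that unseen mass poses for confidence intervals goes back to Bahadur and Savage (1956).

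### 4.2 The Quadratic Cost

Tabri's numerical illustration takes $P_X=\mathrm U[0,1]$, $P_Y=\mathrm U[0,2]$ and $c=(x-y)^2/2$. His budget is $A=2\gamma$, and the bound (1.3) can vanish only when $t\ge8$. Here the thresholds are all different:

$$
W=\tfrac16,\qquad t_{\rm est}=\tfrac12,\qquad t_{\rm var}=\tfrac23,\qquad t_{\rm ci}=1.
$$

**Corollary 4.1.** *In this example, let (3.1) hold.*

1. *Let $A=2\gamma$. For $t<1/2$, the estimator $\hat S/\gamma$ is inconsistent. For $t>1/2$, $\mathbb E|\hat S-S_\gamma|=e^{-\gamma(\lambda(t)+o(1))}$, where*
$$
\lambda(t)=\begin{cases}(\sqrt{2t}-1)^2,&1/2<t\le8/9,\\ t/2-1/3,&t\ge8/9.\end{cases}
$$
2. *Let $A=\gamma^3$. For $t>8/9$, the variable $(N/R_\gamma p_\gamma^2)^{1/2}(\tilde S-S_\gamma)$ is asymptotically standard normal. For $1/2<t<8/9$, a deterministic rescaling of $S_\gamma-\tilde S$ converges to a centered, totally right-skewed stable law of index $\beta=\sqrt{2t}/(2-\sqrt{2t})\in(1,2)$.*

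*Proof.* See Appendix A.6.

Combined with Theorems 2 and 3, this gives five regimes.

| Range of $t$ | Error exponent | Limit law of $\tilde S$ | Shortest valid interval for $V_\gamma$ |
|---|---|---|---|
| $(0,1/2)$ | $0$ (inconsistent) | not considered | does not shrink |
| $(1/2,8/9)$ | $(\sqrt{2t}-1)^2$ | stable | does not shrink |
| $(8/9,1)$ | $t/2-1/3$ | normal | does not shrink |
| $(1,4/3)$ | $t/2-1/3$ | normal | exponent $t-1$ |
| $(4/3,\infty)$ | $t/2-1/3$ | normal | exponent $t/2-1/3$ |

### 4.3 Confidence Intervals for the EOT Value

Part 3 of Tabri's Theorem 1 leads to intervals for fixed $\gamma$. Theorems 2 and 3 limit any extension to growing $\gamma$. For estimation, the sample must reach the pairs used by one optimal plan. For inference, it must also exclude cheaper plans through pairs it has never visited. All it reveals about such a pair is that its cost is at least about $t$. This suffices exactly when some optimal potential stays below $t$.

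The gap between the two thresholds can be arbitrarily wide. Take the quadratic cost with $P_X=\mathrm U[0,1]$ and $P_Y=\mathrm U[b,1+b]$, where $0<b<1$. The optimal potential is $u=b(y-x)-b^2/2$, and it is unique by the argument in Appendix A.6. Hence $t_{\rm est}=b^2/2$ and $t_{\rm ci}=b+b^2/2$, whose ratio diverges as $b\to0$.

### 4.4 Open Directions

Theorem 2 does not describe the behavior exactly at the thresholds. Theorem 3 leaves open the exponents for rough costs and for nonunique potentials. The interval $[L,U]$ serves to establish attainability, and I do not give an efficient algorithm for it. It would also be natural to find the two thresholds under the martingale constraints that Tabri discusses.

## Appendix A Proofs of Results

Write $R=R_\gamma$, $p=p_\gamma$ and $p_j=p(\omega_j)$. Constants $C$ do not depend on $\gamma$, $N$ or $A$. For a probability measure $Q$, let $dQ^p=p\,dQ/Qp$.

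### A.1 Proposition 2.1

For bounded $f$, the Donsker–Varadhan inequality states that $H(P\mid Q)\ge Pf-\log Qe^f$.

**Part 1.** Take $f=\log p$, and note that $P\log p=S_\gamma$ for every $P\in\Pi$. If $dQ\propto(1-k)dR$, then
$$
-\log Qp\ge1-Qp=\frac{P_\gamma k-Rk}{1-Rk}\ge P_\gamma k-Rk .
$$

**Part 2.** Take $f=z$ and use $|Pz|\le A\Delta(P)$.

**Part 3.** For every bounded $z$,
$$
-\log Qe^z=S_\gamma-\log Qp-\log Q^pe^{z-z_\gamma}.\tag{A.1}
$$
The choice $z=z_\gamma$ gives the first claim. By Jensen's inequality,
$$
-\log Q^pe^{z-z_\gamma}\le\|z-z_\gamma\|_{\mathcal V}\,\Delta(Q^p).\tag{A.2}
$$
If $G=G(Q)\le1/2$, then $|Qp-1|\le G$, and so
$$
|\log Qp|\le2G,\qquad\Delta(Q^p)\le\sup_B|Q^p(B)-P_\gamma(B)|\le4G.\tag{A.3}
$$
Since $\|z-z_\gamma\|_{\mathcal V}\le2A$, the second claim follows in this case. In particular $S_A(R)=S_\gamma$. If $G>1/2$, the claim holds because $S_A(Q)$ and $S_A(R)$ both lie in $[0,A]$. ∎

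### A.2 Proposition 2.2

**Part 1.** Let $h_j=h(\omega_j)$. The Cauchy–Schwarz inequality and $h_j\le1$ give
$$
\Big(\sum_jp_j^2\Big)^{1/2}\ge\sum_jp_jh_j\Big(1+\sum_{i\ne j}h_i^2\Big)^{-1/2}.
$$
Taking expectations, independence and Jensen's inequality yield the lower bound. For the upper bound, write $p=ph+p(1-h)$. Bound the Euclidean norm of the first vector by its sum, and apply Jensen's inequality to the second.

**Part 2.** As $\tau$ increases from $0$ to $\infty$, $Rh_*^2$ decreases continuously from $1$ to $0$, so $\tau$ exists. Since $p(1-h_*)=\tau h_*$, Part 1 gives $\rho_N\le P_\gamma h_*+\tau/N$. Also $\tau h_*\le p$, so $\tau/N=\tau Rh_*^2\le P_\gamma h_*$.

**Part 3.** Equation (2.1) gives $e^{\gamma\varphi_\gamma(x)}P_Ye^{\gamma\psi_\gamma}\le e^{\gamma M}$ for every $x$. The second marginal of $P_\gamma$ is $P_Y$ and $a_\gamma\le1$, so
$$
Rp^2=a_\gamma P_\gamma\big(e^{\gamma\varphi_\gamma}e^{\gamma\psi_\gamma}\big)\le e^{\gamma M}.
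$$
Apply Part 1 with $h=0$. ∎

### A.3 Theorem 1 and Corollary 3.1

**Part 1.** Let $\varepsilon_j$ be independent Rademacher signs. Boxes form a VC class of dimension at most $4d$. Condition on the sample, and apply the VC covering bound under the probability measure proportional to $\sum_jp_j^2\delta_{\omega_j}$. Chaining then gives
$$
\mathbb E_\varepsilon\sup_B\Big|\sum_j\varepsilon_jp_j1_B(\omega_j)\Big|\le C\sqrt d\,\Big(\sum_jp_j^2\Big)^{1/2}
$$
(van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). By symmetrization,
$$
\mathbb EG(\hat R)\le C\sqrt d\,\rho_N.\tag{A.4}
$$
The upper bound follows from Proposition 2.1(3).

The same proposition gives $\hat S-S_\gamma\ge1-\hat Rp$, and the right side has mean zero. Desymmetrization and Khintchine's inequality give
$$
\mathbb E|\hat S-S_\gamma|\ge\tfrac12\mathbb E|\hat Rp-1|\ge\frac1{4N}\mathbb E\Big|\sum_j\varepsilon_j(p_j-1)\Big|\ge\frac1{4\sqrt2N}\mathbb E\Big(\sum_j(p_j-1)^2\Big)^{1/2}.
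$$
The triangle inequality completes the proof.

**Part 2.** Assume $\rho_N>2N^{-1/2}$, since otherwise there is nothing to prove. For $\theta\in(0,1/4]$, let
$$
c'=c-\gamma^{-1}\log(1-\theta h_*).\tag{A.5}
$$
Then $0\le c'-c\le1/\gamma$, and the reference measure of $c'$ is $dR'\propto(1-\theta h_*)dR$. Its chi-square divergence from $R$ is at most $\theta^2Rh_*^2/(1-\theta)^2\le1/(9N)$. The two sample laws are therefore within total variation distance $\frac12(e^{1/9}-1)^{1/2}<1/5$.

Since $Rh_*\le N^{-1/2}$, Propositions 2.1(1) and 2.2(2) give
$$
S(R')-S_\gamma\ge\tfrac\theta2\big(\rho_N-2N^{-1/2}\big).\tag{A.6}
$$
An estimate cannot be closer than half this gap to both values. The two probabilities of missing by at least half the gap thus sum to at least $4/5$. Take $\theta=1/4$.

**The corollary.** The upper bound follows from Part 1 and Proposition 2.2(3). For the lower bound, let $c$ be a continuous nondecreasing function of $x$ alone, equal to $0$ on $[0,1/3]$ and to $M-1/\gamma$ on $[2/3,1]$. Then $P_\gamma=\mu$ and $p=a_\gamma e^{\gamma c}$. Both $c$ and $c'$ are nondecreasing functions of $x$ with values in $[0,M]$, so both have $\alpha_\gamma\le\gamma M$.

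The set $\{x\ge2/3\}$ has $P_\gamma$-mass $1/3$ and $R$-mass at most $e^{1-\gamma M}$. With $m=\min\{1,e^{\gamma M/2}/\sqrt N\}$, Proposition 2.2(1) gives $\rho_N\ge m/6$. The hypothesis gives $2N^{-1/2}\le m/12$. By Part 2, the expected error is at least $\frac25\cdot\frac1{16}\cdot\frac m{12}$. ∎

### A.4 Theorem 2

**Coverage and Part 3.** I use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with growth function $s(\cdot)$, let $\eta_0^2=4\{\log s(2N)+\log(4/\delta)\}/N$. With probability at least $1-2\delta$, every $B$ in the class satisfies
$$
|R(B)-\hat R(B)|\le\eta_0\sqrt{\max\{R(B),\hat R(B)\}}.
$$
For boxes, $s(2N)\le(2N+1)^{4d}$. Taking $\delta=1/(2N)$ shows that $R$ satisfies (3.2) with probability at least $1-1/N$. On this event, every $Q$ satisfying (3.2) obeys
$$
\big|\sqrt{Q(B)}-\sqrt{R(B)}\big|\le2\eta\quad\text{for every box }B.\tag{A.7}
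$$
Lemma B.3 now gives the claims about $L$ and $U$. The same lemma, with $Q=R$ and any $t>\max c$, gives $S_A(R)/\gamma\to W$.

**Part 1.** The upper bound holds because $\hat S\le U$. For the lower bound, first note that
$$
W\big(c+m(c-t)_+\big)\uparrow W^+(t)\quad\text{as }m\to\infty.\tag{A.8}
$$
Indeed, each term is at most $W^+(t)$. If the terms stay bounded, any weak limit of their optimal plans is carried by $\{c\le t\}$ and costs no more than their supremum.

Fix $w<W^+(t)$. By (A.8), Kantorovich duality and polynomial approximation, there are $m$ and a function $\bar u(x,y)=f(x)+g(y)$, with $f$ and $g$ polynomials, such that $\bar u\le c+m(c-t)_+$ on $\Omega$ and $\mu\bar u>w$. By Lemma B.2(1), $\bar z=\gamma(\bar u-\mu\bar u)$ has $\|\bar z\|_{\mathcal V}\le C\gamma$.

For each $\epsilon>0$ we have $NR(c>t+\epsilon)\to0$ and $\mathbb E\hat Re^{\gamma c}=1/a_\gamma=e^{o(\gamma)}$. Hence $\hat Re^{\gamma\bar u}\le e^{\gamma(m+1)\epsilon}$ with probability tending to one. Choosing $\epsilon$ small gives
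$$
\mathbb P\big(-\log\hat Re^{\bar z}\ge\gamma w\big)\to1 .
$$
This proves the claims for $A/\gamma\to\infty$.

Now suppose that $t<t_{\rm est}$ and $\liminf(A-\alpha_\gamma)/\gamma>0$, and take $w\in(W,W^+(t))$. For a small fixed $\theta>0$, the function $(1-\theta)z_\gamma+\theta\bar z$ is eventually feasible. The objective is concave, so with probability tending to one,
$$
\hat S\ge(1-\theta)(S_\gamma-\log\hat Rp)+\theta\gamma w .
$$
By Markov's inequality, $\mathbb P(\log\hat Rp>\sqrt\gamma)\to0$. Since $S_\gamma/\gamma\to W<w$, the claim follows.

**Part 2.** Consider the convex family of smooth functions $\chi:\mathbb R\to\mathbb R$ that have $\chi'>0$ and equal the identity on $(-\infty,t+\delta]$ for some $\delta>0$. For each member, the reference measures of $c$ and $\chi\circ c$ have the same conditional law on $\{c\le t+\delta\}$. Both give the complement mass at most $e^{-\gamma(t+\delta-o(1))}=o(1/N)$. The distance between the sample laws therefore tends to zero.

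For any $m$ and $\epsilon>0$, the family has a member with $\chi(s)\le\min\{s,t+\epsilon\}$ and a member with $\chi(s)\ge s+m(s-t)_+-\epsilon$. By (A.8), $W(\chi\circ c)$ takes values on both sides of $w$. It is continuous along line segments in the family, so it takes the value $w$. ∎

### A.5 Theorem 3

**Part 1.** Along every sequence of costs in $\mathcal N_\gamma$,
$$
\rho_N=e^{-\gamma(\lambda(t)+o(1))}.\tag{A.9}
$$
For the upper bound, use Proposition 2.2(1) with $h=1[c>t]$. By (B.1), the two terms are at most
$$
\exp\Big\{-\gamma\inf_{c>t}(c-u)+o(\gamma)\Big\}\quad\text{and}\quad\exp\Big\{-\gamma\min_{c\le t}\Big(\frac{t+c}2-u\Big)+o(\gamma)\Big\},
$$
and both exponents are at least $\lambda(t)$.

For the lower bound, let $\omega^*$ be a minimizer in (3.3), and let $h$ be the indicator of a small neighborhood of it. This neighborhood has positive $\mu$-mass. Given $\epsilon>0$, it can be chosen so that, for large $\gamma$,
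$$
P_\gamma h\ge e^{-\gamma(c(\omega^*)-u(\omega^*)+\epsilon)},\qquad NRh\le e^{\gamma(t-c(\omega^*)+\epsilon)}.
$$
Proposition 2.2(1) now gives (A.9).

Since $W>0$, some point has $c=u>0$. Hence $\lambda(t)<t/2$ and $N^{-1/2}=o(\rho_N)$. Theorem 1(1) gives the error of $\hat S$. By Lemma B.2(2), it applies uniformly over $\mathcal N_\gamma$ when $A/\gamma^d\to\infty$.

The function $h_*$ is the logistic function of $\log p-\log\tau$. By Lemma B.2(2), its derivatives of order $j\le d+1$ are at most $C\gamma^j$. Thus the cost (A.5) belongs to $\mathcal N_\gamma$ for a small fixed $\theta$. The minimax lower bound follows from (A.6).

**Part 2.** From the definitions,
$$
\lambda_{\rm ci}(t)=\min_\Omega\Big\{\tfrac12\big(t+\min\{c,t\}\big)-u\Big\}.\tag{A.10}
$$

*Upper bound.* If $Q$ satisfies (A.7), then $|Q(B)-R(B)|\le4\eta\sqrt{R(B)}+4\eta^2$ for every box. Partition $K$ into $O(\gamma^{2d})$ boxes $T$ with sides at most $1/\gamma$, and pick $\omega_T\in T\cap\Omega$ whenever this set is nonempty. By Lemma B.2(2), a mixed derivative of $p$ in $j$ distinct coordinates is at most $C\gamma^jp(\omega_T)$ on $T$. For every box $B$, Lemma B.2(1), (B.1) and (A.10) give
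$$
|(Q-R)(p1_{B\cap T})|\le Cp(\omega_T)\big(\eta\sqrt{R(T)}+\eta^2\big)\le e^{-\gamma(\lambda_{\rm ci}(t)-o(1))},
$$
uniformly in $Q$, $B$ and $T$. Sum over $T$ and apply Proposition 2.1(3).

*Lower bound.* Suppose another cost has $\alpha_\gamma\le A$ and a sample law within distance $1/5$ of that of $c$. Under $c$, the interval then contains both values of $S_\gamma$ with probability at least $0.6$. It remains to find such a cost with a large enough gap.

Let $\omega^*$ be a minimizer in (A.10). If $c(\omega^*)\le t$, then $\lambda(t)\le\lambda_{\rm ci}(t)$, and the cost used in Part 1 suffices.

If $c(\omega^*)>t$, then $\lambda_{\rm ci}(t)=t-u(\omega^*)$, which forces $u(\omega^*)=t_{\rm ci}$. Let $0<\epsilon<\min\{t_{\rm ci},c(\omega^*)-t\}$. Choose $\chi$ as in Appendix A.4 with $\min\{s,t\}\le\chi(s)\le\min\{s,t+\epsilon\}$. Let $c''=\chi\circ c$, with reference measure $R''$ and optimal coupling $P''$. The distance between the sample laws tends to zero, and $c''$ has $\alpha_\gamma\le C\gamma^d$ by Lemma B.2(2).

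Because $t>t_{\rm ci}$, we have $u\le c''\le c$ on $\Omega$. So $W(c'')=W$, and every optimal potential for $c''$ is optimal for $c$ and equals $u$. Put $k=1-e^{-\gamma(c-c'')}$, so that $dR\propto(1-k)dR''$. The function $k$ vanishes on $\{c\le t\}$ and tends to one near $\omega^*$. Applying (B.1) to $c''$ gives
$$
R''k\le e^{-\gamma(t-o(1))},\qquad P''k\ge e^{-\gamma(t-t_{\rm ci}+\epsilon+o(1))}.
$$
The second quantity dominates, since $\epsilon<t_{\rm ci}$. Proposition 2.1(1), applied to $c''$, gives $S(R)-S(R'')\ge e^{-\gamma(\lambda_{\rm ci}(t)+\epsilon+o(1))}$. As $\epsilon$ is arbitrarily small, the claim follows.

**Part 3.** By Lemma B.2(2), $z_\gamma\in\mathcal Z$ for large $\gamma$. By (A.1),
$$
\tilde S-S_\gamma+\log\hat Rp=\sup_{z\in\mathcal Z}\big(-\log\hat R^pe^{z-z_\gamma}\big)\ge0 .
$$
Only those $z$ with $\hat R^pe^{z-z_\gamma}\le1$ matter in the supremum. By (A.4) and (A.9), $G(\hat R)=O_{\mathbb P}(\rho_N)$ and $\rho_N$ is exponentially small. Hence (A.3) and Lemma B.4 show that, with probability tending to one, all such $z$ satisfy $\|z-z_\gamma\|_{\mathcal V}\le e^{-\delta'\gamma}$. By (A.2), the supremum is then at most $4e^{-\delta'\gamma}G(\hat R)$. Since $-\log\hat Rp=1-\hat Rp+O_{\mathbb P}(\rho_N^2)$, the expansion follows.

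For the last claim, take the cost $c'\in\mathcal N_\gamma$ used in Part 1, and mark its quantities with primes. In view of (A.6), it suffices to show that $\rho_N'\le C\rho_N$.

The measure $(R')^p\propto(1-\theta h_*)P_\gamma$ is within total variation distance $P_\gamma h_*\le\sqrt2\rho_N$ of $P_\gamma$. Proposition 2.1(1) gives $R'e^{z'_\gamma}\le R'e^{z_\gamma}$, that is, $(R')^pe^{z_\gamma'-z_\gamma}\le1$. Lemma B.4 therefore gives $\|z_\gamma'-z_\gamma\|_\infty\to0$. Since $P_\gamma'\propto e^{z'_\gamma-z_\gamma}(1-\theta h_*)P_\gamma$, we have $P_\gamma'\le2P_\gamma$ for large $\gamma$. Also $R\le2R'$. By Proposition 2.2,
$$
\rho_N'\le2P_\gamma'h_*'\le4P_\gamma h_*'\le4\rho_N\sqrt{1+NR(h_*')^2}\le4\sqrt3\,\rho_N.\qquad∎
$$

### A.6 Corollary 4.1

**Part 1.** Let $u=y^2/4-x^2/2$. Then $c-u=(y-2x)^2/4$, so $u$ is an optimal potential and the optimal plan is carried by the line $y=2x$.

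Any optimal potential $\varphi+\psi$ equals $c$ on this line, so $\varphi(x')-\varphi(x)\le-x(x'-x)+(x'-x)^2/2$. Exchanging $x$ and $x'$ shows that $\varphi'(x)=-x$, and $\varphi$ determines $\psi$. Thus Assumption 2 holds, with $W=1/6$, $t_{\rm est}=1/2$ and $t_{\rm ci}=1$.

On $\{|y-x|=s\}$ the minimum of $c-u$ is $(s-1)_+^2$. For $s>1$ it is attained only at $(2-s,2)$. Hence
$$
\lambda(t)=\min_{0\le s\le2}\Big\{(s-1)_+^2+\tfrac12(t-s^2/2)_+\Big\}.
$$
For $t>1/2$ the unique minimizer is $s=\min\{\sqrt{2t},4/3\}$, which gives the stated formula. Likewise, $2u-c$ has the unique maximizer $(2/3,2)$, and $t_{\rm var}=2/3$.

By (2.1), $\varphi_\gamma'$ is the conditional mean of $x-y$ given $x$ under $P_\gamma$, and $\psi_\gamma'$ is that of $y-x$ given $y$. Therefore
$$
\frac{\alpha_\gamma}\gamma\le\int_0^1|\varphi_\gamma'|+\int_0^2|\psi_\gamma'|\le3P_\gamma|x-y|\le3\sqrt{2V_\gamma}\to\sqrt3<2 .
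$$
So Theorems 2(1) and 3(1) apply with $A=2\gamma$.

**Part 2.** Both scalings below are of order $e^{-\gamma(\lambda(t)+o(1))}$. By Theorem 3(3), it therefore suffices to treat $\hat Rp-1$.

Let $t>8/9$. The probability measure proportional to $p^2R$ concentrates at $(2/3,2)$, where $u=7/9$. Also $Rp^2\to\infty$ and $(NRp^2)^{1/2}=e^{\gamma(t/2+1/3+o(1))}$, with $t/2+1/3>7/9$. Lindeberg's condition follows.

Now let $1/2<t<8/9$ and $r=\sqrt{2t}$. The unique minimizer in (3.3) is $\omega^*=(2-r,2)$, and $c(\omega^*)=t$. For small $\epsilon>0$, let
$$
\Gamma=\{y\ge2-\epsilon,\ |u_\gamma-u(\omega^*)|\le\epsilon\}.
$$
For large $\gamma$, this set contains a fixed relative neighborhood of $\omega^*$ and lies within $O(\epsilon)$ of it. The splitting used for (A.9) shows that $\mathbb E|(\hat R-R)(p1_{\Gamma^c})|$ is exponentially smaller than $e^{-\gamma\lambda(t)}$.

The functions $x^2/2-\varphi_\gamma(x)$ are convex by (2.1), and they converge to $x^2$ up to constants. Hence $\varphi_\gamma'(x)\to-x$ uniformly near $2-r$. Put $\ell_0=\log a_\gamma+\gamma u(\omega^*)$. For $|\ell-\ell_0|\le\epsilon\gamma$ and $y\ge2-\epsilon$, the equation $\log p(x,y)=\ell$ thus has a unique solution $x(\ell,y)$. The image under $\log p$ of $R$ restricted to $\Gamma$ has the continuous density
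$$
q(\ell)=\int_{2-\epsilon}^2\frac{e^{-\gamma c(x(\ell,y),y)}}{2a_\gamma\gamma\,|\varphi_\gamma'(x(\ell,y))|}\,dy,\qquad|\ell-\ell_0|\le\epsilon\gamma .
$$
On $\Gamma$ we have $\partial_xc=-r+O(\epsilon)$ and $\varphi_\gamma'=-(2-r)+O(\epsilon)$. Comparing the integrands gives
$$
q(\ell')/q(\ell)=(1+O(\epsilon))\exp\{-(\beta+O(\epsilon))(\ell'-\ell)\}.\tag{A.11}
$$

The objective in (3.3) is strictly increasing in $c$, so $c\ge t$ on $\{u=u(\omega^*)\}$, with equality at $\omega^*$. Hence $Nq(\ell_0)=e^{o(\gamma)}$. By (A.11), there is $\ell_1=\ell_0+o(\gamma)$ with $Nq(\ell_1)=\beta$. Put $b=e^{\ell_1}$, so that $b/N=e^{-\gamma(\lambda(t)+o(1))}$.

Let $\epsilon$ tend to zero so slowly that these estimates persist, that $\epsilon\gamma-|\ell_1-\ell_0|\to\infty$, and that the contribution of $\Gamma^c$ remains $o(b/N)$. Then $Nq(\ell_1+v)\to\beta e^{-\beta v}$ for each $v$. Put $Z=p1_\Gamma/b$. Since $1<\beta<2$, (A.11) supplies a dominating function, and for every real $\zeta$,
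$$
NR\big(e^{i\zeta Z}-1-i\zeta Z\big)\to\int_0^\infty\big(e^{i\zeta s}-1-i\zeta s\big)\beta s^{-\beta-1}ds .
$$
Also $N(RZ)^2\le N/b^2\to0$, because $\lambda(t)<t/2$. The characteristic function of $N(\hat Rp-1)/b$ therefore converges to the exponential of this integral, which is that of the asserted stable law. ∎

## Appendix B Technical Lemmas

**Lemma B.1.** *Let Assumption 1 hold with $\min_\Omega c=0$, and let continuous costs $c_\gamma$ converge uniformly to $c$. With all quantities computed under $c_\gamma$, we have $a_\gamma=e^{o(\gamma)}$, $V_\gamma\to W$ and $S_\gamma/\gamma\to W$. If $c$ has a unique optimal potential $u$, then uniformly on $\Omega$,*
$$
dR/d\mu=e^{-\gamma(c+o(1))},\qquad p=e^{\gamma(u+o(1))}.\tag{B.1}
$$

*Proof.* The claim about $a_\gamma$ holds because $\mu$ has full support in $\Omega$. By (2.1),
$$
|\varphi_\gamma(x)-\varphi_\gamma(x')|\le\max_y|c_\gamma(x,y)-c_\gamma(x',y)|,
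$$
and likewise for $\psi_\gamma$. Also $W(c_\gamma)\le\mu u_\gamma\le\max c_\gamma$. By the Arzelà–Ascoli theorem, every sequence $\gamma\to\infty$ has a subsequence along which $u_\gamma$ converges uniformly.

The limit is at most $c$, since otherwise $\mu e^{\gamma(u_\gamma-c_\gamma)}=1$ would fail for large $\gamma$. Its integral is at least $W$, so it is an optimal potential. All the claims follow. ∎

**Lemma B.2.**

1. *Let $f$ have continuous mixed derivatives $\partial^Jf$, for all sets $J$ of distinct coordinates, on a compact box $T$ with side lengths $l_i$. Then $f$ is a signed mixture on $T$ of the indicators $1[\,\cdot\preceq s]$, with total mass at most $m(f)=\sum_J\|\partial^Jf\|_\infty\prod_{i\in J}l_i$. Hence, for every finite signed measure $\nu$ and every box $B\subset T$,*
$$
|\nu(f1_B)|\le m(f)\sup_{\text{boxes }B'\subset B}|\nu(B')|.
$$
*For a function of $x$ on a box containing $\mathcal X$, also $\|f-P_Xf\|_{\mathcal V}\le m(f)$, and likewise for $y$.*

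2. *Let $c\in C^{d+1}(K)$ and $\gamma\ge1$. Uniformly over $\mathcal N_\gamma$, the functions $\gamma\varphi_\gamma$ and $\gamma\psi_\gamma$ extend to the two factors of $K$ with derivatives of order $j$ bounded by $C\gamma^j$, for $1\le j\le d+1$. In particular $\alpha_\gamma\le C\gamma^d$.*

*Proof.* Let $b$ be the upper corner of $T$. Applying the fundamental theorem of calculus in each coordinate gives
$$
f(x)=\sum_J(-1)^{|J|}\int\partial^Jf(s_J,b_{-J})\,1[x\preceq(s_J,b_{-J})]\,ds_J,
$$
which proves Part 1.

For Part 2, extend $\varphi_\gamma$ by (2.1). For $c_\gamma\in\mathcal N_\gamma$, the derivatives of $\gamma c_\gamma$ of order $j\ge1$ are at most $C\gamma^j$. Differentiating under the integral shows that those of $e^{-\gamma\varphi_\gamma}$ are at most $C\gamma^je^{-\gamma\varphi_\gamma}$. The chain rule for the logarithm gives the stated bound. The same argument applies to $\psi_\gamma$, and Part 1 then bounds $\alpha_\gamma$. ∎

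**Lemma B.3.** *Let Assumption 1 and (3.1) hold, with $\min_\Omega c=0$ and $A/\gamma\to\infty$. For each $s<t$, uniformly over probability measures $Q$ on $\Omega$ that satisfy (A.7),*
$$
W^-(t)-o(1)\le S_A(Q)/\gamma\le W^+(s)+o(1).
$$

*Proof. Lower bound.* Fix $\epsilon>0$. Choose polynomials $f$ and $g$ such that $\bar u=f(x)+g(y)$ satisfies $\bar u\le\min\{c,t\}$ on $\Omega$ and $\mu\bar u\ge W^-(t)-\epsilon$. Cover $\Omega$ by $O(\gamma^{2d})$ boxes $T$ with sides at most $1/\gamma$, and pick $\omega_T\in T\cap\Omega$. By (A.7) and uniform continuity,
$$
Q(T)\le2R(T)+8\eta^2\le e^{-\gamma(\min\{c(\omega_T),t\}-o(1))}.
$$
Hence $Qe^{\gamma\bar u}\le e^{o(\gamma)}$. The function $\gamma(\bar u-\mu\bar u)$ is feasible for large $\gamma$, so $S_A(Q)\ge\gamma\mu\bar u-o(\gamma)$.

*Upper bound.* Suppose $W^+(s)<\infty$, and let $\pi$ attain it. Cut the range of each coordinate at a grid of mesh $1/\gamma$ and at its marginal quantiles of orders $i/\lceil A\rceil$. Treat each cut point as a separate piece. Every piece is then either a point, or an open interval of length at most $1/\gamma$ and marginal mass at most $1/A$. The products of the pieces form $n=e^{o(\gamma)}$ cells.

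Keep the cells with $\pi(T)\ge1/(An)$. The others have total $\pi$-mass at most $1/A$. A kept cell contains a point $\omega_T\in\Omega$ with $c(\omega_T)\le s$. It also has $\mu(T)\ge\pi(T)^2\ge(An)^{-2}$, because $\pi$ is a coupling. Hence $R(T)\ge e^{-\gamma(c(\omega_T)+o(1))}$. This is exponentially larger than $\eta^2$, so (A.7) gives $Q(T)\ge R(T)/4$ for large $\gamma$.

Let $\pi'$ be $\pi$ conditioned on the kept cells, and let $P=\sum_T\pi'(T)\,Q(\cdot\mid T)$. Then
$$
H(P\mid Q)\le-\sum_T\pi'(T)\log Q(T)\le\gamma(\pi c+o(1)).
$$
On unions of cells, $P$ and $\pi$ differ by at most $1/A$. The cells split by a set $\{x\preceq x'\}$ or $\{y\preceq y'\}$ lie in at most $d$ slabs, each of $\pi$-mass at most $1/A$. Thus $\Delta(P)\le(d+1)/A$, and Proposition 2.1(2) completes the proof. ∎

**Lemma B.4.** *Adopt the assumptions of Theorem 3(3), and take a sequence of costs $c_\gamma\in\mathcal N_\gamma$. For each $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and $d$, such that the following holds for all large $\gamma$. If $P$ is a probability measure on $\Omega$ with $\sup_B|P(B)-P_\gamma(B)|\le e^{-\delta\gamma}$, and $z\in\mathcal Z$ satisfies $Pe^{z-z_\gamma}\le1$, then $\|z-z_\gamma\|_{\mathcal V}\le e^{-\delta'\gamma}$.*

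*Proof.* Write $w=z-z_\gamma=f(x)+g(y)$. The functions $f$ and $g$ are centered, and their derivatives up to order $d+1$ are bounded by $2A$. Put $m=e^{-\delta\gamma/(4d+4)}$. I first show that $\|w\|_\infty<m$.

Suppose not, and scale $w$ down so that $\|w\|_\infty=m$. By convexity, $Pe^w\le1$ still holds. Since $e^s\ge1+s+s^2/3$ for $|s|\le1$, we have $P(w+w^2/3)\le0$. Lemma B.2(1) and $P_\gamma w=0$ then give
$$
P_\gamma w^2\le CA^2e^{-\delta\gamma}.\tag{B.2}
$$

Let $D=\{c-u\le\delta/8\}$. The support of an optimal plan projects onto $\mathcal X$, so each $x$ has some $y$ with $(c-u)(x,y)=0$. By uniform continuity, $(x',y)\in D$ for all $x'$ within a fixed distance of $x$. For such $x'$,
$$
|f(x)-f(x')|=|w(x,y)-w(x',y)|\le2\max_D|w|.
$$
Any two points of the box $\mathcal X$ are joined by a bounded number of such steps, and $f$ is centered. So $\|f\|_\infty\le C\max_D|w|$, and likewise for $g$.

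It follows that $|w|\ge m/C$ at some point of $D$. Since $w$ is $CA$-Lipschitz, $|w|\ge m/(2C)$ on a relative ball around that point with radius of order $m/A$. By (B.1), the $\mu$-density of $P_\gamma$ is at least $e^{-\delta\gamma/4}$ on this ball for large $\gamma$. The marginal densities are bounded below, so
$$
P_\gamma w^2\ge C^{-1}m^2(m/A)^{2d}e^{-\delta\gamma/4}=e^{-\gamma(3\delta/4+o(1))}.
$$
This contradicts (B.2).

Thus the original $w$ satisfies $\|w\|_\infty<m$. Integrating out one variable gives $\|f\|_\infty\le m$ and $\|g\|_\infty\le m$. The Landau–Kolmogorov inequality on a box states that
$$
\|f\|_{C^d}\le C\|f\|_\infty^{1/(d+1)}\|f\|_{C^{d+1}}^{d/(d+1)}.
$$
Together with Lemma B.2(1), it gives $\|w\|_{\mathcal V}\le CAm^{1/(d+1)}$. Since $A=e^{o(\gamma)}$, any $\delta'<\delta/(4(d+1)^2)$ will do. ∎
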